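# Students Inherit Only the Principal Part of Their Teacher: Weak-to-Strong Generalization for Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a strong model trained on the labels of a weak one becomes more accurate than its supervisor. Which mistakes are passed on has so far been derived for linear, random-feature and particular shallow models. We answer this question with no restriction on depth, width, loss or training time. The teacher may come from any rotation-equivariant algorithm, such as SGD on a network with a Gaussian input layer. The non-principal part of its representation may be isotropic in $r$ dimensions, or a Gaussian mixture whose effective rank $r$ is large compared with the teacher's sample size.

We prove that such a teacher acts on a student only through its average over the non-principal part: copying anything else requires order $r$ nats of information. If the averaged teacher has an edge $\gamma$ over chance, plain imitation in a class of $e^H$ classifiers containing the truth attains error $\exp(-\Omega(\gamma^2r/H))$ in the isotropic case, given enough weak labels. This exponent is optimal. For large $r$, we also prove that weak labels are indistinguishable from independently noisy labels, for every student algorithm.

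## 1 Introduction

Humans may soon have to supervise models more capable than themselves. Burns et al. (2024) proposed to study this situation by letting a weak model label the finetuning data of a strong one. They found that the student often outperforms the teacher. This is puzzling, since the teacher's mistakes are a fixed function of the input and the student is trained to reproduce that function.

Xue, Li and Mirzasoleiman (2025) gave an explanation through representations. They split each representation into a principal and a non-principal part. When both models are ridge regressions, they showed that only the principal parts determine which errors are inherited. Their experiments suggest that this picture survives full finetuning, but their proof needs the closed form of ridge regression. The other solved models of W2SG also depend on explicit control of the teacher's training, which is unavailable for general networks.

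We avoid the training dynamics and use only their symmetry. We write the teacher as $f_{\rm w}=\bar f+\Delta$, where $\bar f$ is its average over the non-principal representation. The residual $\Delta$ can account for nearly all of the teacher's mistakes. Our main result (Theorem 3.4) shows that $\Delta$ nevertheless averages out, with exponential tails, on any set chosen in advance, even an exponentially small one. The teacher need not be continuous, and nothing is assumed about the strong representation.

We then draw three conclusions.

1. A student's correlation with $\Delta$ is bounded by the information it extracts from the teacher, whatever its architecture and loss (Theorem 3.5).
2. Imitation can turn a nearly random teacher into a student with exponentially small error. We find the optimal exponent (Theorems 4.1 and 4.3).
3. Every guarantee for learning with independent label noise transfers to weak supervision when the non-principal dimension is large enough (Theorem 5.1).

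## 2 Related Work

One line of work solves specific models. It covers linear and kernel regression (Xue et al., 2025; Dong et al., 2025), minimum-norm classification (Wu and Sahai, 2025), random features (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026), and particular feature-learning networks (Oh et al., 2025; Awano and Suzuki, 2026). Two of these results are linear precursors of ours. Dong et al. show that teacher variance outside the student's feature space is attenuated. Wu and Sahai exhibit a nearly random teacher with a nearly perfect student. Medvedev et al. rule out such boosting for shrinkage-optimal students under squared loss; our Section 4 concerns classification, which is outside that limit.

A second line allows general teachers, but takes the relation between their errors and the student as an input. It does so through misfit (Charikar et al., 2024), expansion (Lang et al., 2024), or transmitted error (Li and Cai, 2026). We derive this relation from how the teacher is trained. He and Huang (2026) improve weak labels by explicitly averaging them along known invariances. In our results the student knows no invariance and performs no averaging.

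Equivariance of gradient training is a classical source of lower bounds (Ng, 2004; Li, Zhang and Arora, 2021; Abbe and Boix-Adserà, 2022). We use it for a positive result. In the isotropic case, our concentration bound rests on the hypercontractive inequality of Ellis, Kindler, Lifshitz and Minzer (2024) and follows their method for product mixing; see also Klartag and Regev (2011). That method needs an invariant distribution. For anisotropic data we give a different argument, built on entropy inequalities of Brascamp–Lieb type (Carlen, Lieb and Loss, 2004; Carlen and Cordero-Erausquin, 2009; Barthe et al., 2011). The passage from concentration to mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017).

## 3 W2SG from an Equivariance Perspective

We describe the teachers first, then the representations, and then state the main result.

### 3.1 An equivariance-based perspective

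Write the weak representation as $h_{\rm w}(x)=(u,\xi)$. The *principal part* $u$ is arbitrary. The *non-principal part* $\xi\in\mathbb R^{d\times T}$ consists of $T\ge1$ tokens of dimension $d$. The models need not know this split. For a rotation $R\in SO(d)$, put $(f\circ R)(u,\xi)=f(u,R\xi)$.

**Definition 3.1 (Equivariant learner).** A randomized learner is *equivariant* if the following holds for every training set and every $R\in SO(d)$. Let $f$ be its output, and let $f'$ be its output after each training $\xi$ is replaced by $R\xi$. Then $f'\circ R$ and $f$ have the same law.

**Example 3.2 (Gradient-trained networks).** Let $f=\Psi_\theta(u,W\xi)$ for an arbitrary network $\Psi_\theta$, such as a transformer. Initialize $W$ with i.i.d. centered Gaussian entries, independently of $\theta$. Train $W$ by SGD, with momentum and weight decay if desired. Train $\theta$ by any optimizer based on its gradients.

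Replacing $\xi$ by $R\xi$ and $W$ by $WR^\top$ preserves all activations and multiplies the gradient in $W$ on the right by $R^\top$. By induction, this correspondence holds throughout training. It also preserves the law of the initialization, so the learner is equivariant for every loss, step size and training time.

Any other learner becomes equivariant if its inputs first pass through one fixed Haar-random rotation.

### 3.2 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\langle f,g\rangle=\mathbb E_{\mathcal D}[fg]$ for an expectation over a test point, with trained models held fixed, and $\|f\|^2=\langle f,f\rangle$. For a random variable $X$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The function
$$\psi(\varepsilon)=\varepsilon\sqrt{\log(e/\varepsilon)},\qquad \psi(0)=0,$$
is increasing and concave on $[0,1]$. All maps are jointly measurable.

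**Data.** The teacher is trained on $\tilde n\ge1$ i.i.d. samples $(\tilde x_i,\tilde y_i)\sim\mathcal D$. The student receives $\hat n$ fresh inputs $\hat x_i$.

**Models.** The teacher $f_{\rm w}(u,\xi)\in[-1,1]$ is the output of an equivariant learner. A *weak label* is a sign $b\in\{\pm1\}$ with mean $f_{\rm w}$, drawn independently at each input. It equals $f_{\rm w}$ when the teacher makes hard predictions. The strong representation $h_{\rm s}(x)$ is any fixed function of $x$, and may contain all of $h_{\rm w}(x)$. The trained student is $f_{\rm w2s}$. Its inputs and internal randomness are independent of the teacher.

### 3.3 Setting: representations with a diffuse non-principal part

**Assumption 3.3.** One of the following holds.

**(I) Isotropy.** For every $R\in SO(d)$, the triple $(u,R\xi,y)$ has the same law as $(u,\xi,y)$. Set $r=d$ and $n_0=0$. Let $\mathcal P$ be the $\sigma$-field generated by $u$ and the orbit of $\xi$.

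**(G) Conditional Gaussianity.** Here $T=1$. There is a latent variable $\zeta$, which determines $u$, such that $\xi\mid\zeta\sim N(0,\Sigma_\zeta)$ with $\Sigma_\zeta\neq0$ and
$$\operatorname{tr}(\Sigma_\zeta\Sigma_{\zeta'})\ \ge\ r\,\|\Sigma_\zeta\|_{\rm op}\|\Sigma_{\zeta'}\|_{\rm op}\qquad\text{for all }\zeta,\zeta'.$$
Set $n_0=\tilde n$. Let $\mathcal P$ be generated by $\zeta$ and $\|\xi\|$. We regard $\zeta$ as part of $x$, although neither model has to see it.

Case (I) allows heavy tails, dependent tokens and any teacher sample size. Case (G) assumes no rotational symmetry and allows arbitrary labels. With a single covariance, $r$ is the effective rank $\operatorname{tr}\Sigma^2/\|\Sigma\|_{\rm op}^2$. Every centered Gaussian representation satisfies (G), with $u$ its leading eigen-coordinates and $\xi$ the rest. This includes the Gaussian spiked model and the toy example of Xue et al. (Examples 3.5 and 4.2).

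*Remark.* Sub-Gaussianity alone is not enough for general teachers. Let $\xi$ have independent coordinates $\pm a_j$, where the $a_j^2\in[1,2]$ are rationally independent. The inner product of $\xi$ with one training vector reveals all their coordinatewise sign agreements. An equivariant teacher can therefore output the sign of the first coordinate, up to a global sign, and a two-element student class copies it.

### 3.4 The principal part determines what is inherited

**Intuition.** Independently trained teachers depend on $\xi$ in unrelated ways. A function chosen before training cannot align with many of them, so it is unlikely to align with the one actually trained. Everything the strong model learned in pretraining is such a function.

**Formalization.** With the trained teacher held fixed, define the *averaged teacher* and the *residual* by
$$\bar f=\mathbb E_{\mathcal D}[f_{\rm w}\mid\mathcal P],\qquad \Delta=f_{\rm w}-\bar f .$$
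In case (I), $\bar f$ is the Haar average of $f_{\rm w}\circ R$.

**Theorem 3.4 (Main result).** *Under Assumption 3.3, let $g(x,y)$ be a fixed function with $|g|\le1$, and let $\varepsilon=\mathbb E|g|$. For every equivariant teacher and every $p\ge2$,*
$$\big\|\langle\Delta,g\rangle\big\|_p\le C\,\psi(\varepsilon)\sqrt{\frac{n_0+p}{r}},\tag{1}$$
*where the randomness is the teacher's training. Hence, for each $t\ge1$, with probability at least $1-e^{-t}$,*
$$|\langle\Delta,g\rangle|\le C\,\psi(\varepsilon)\sqrt{\frac{n_0+t}{r}}.\tag{2}$$

The proof is in Appendix A. The constants do not depend on the teacher, on the dimension of $u$, or on $T$.

*Remark.* The term $n_0$ is needed in case (G). Take constant $u$, $\xi\sim N(0,I_d)$, and let $y$ be the sign of the first coordinate. The teacher $\operatorname{sign}\langle\sum_i\tilde y_i\tilde\xi_i,\xi\rangle$ has $\bar f=0$, while $\langle\Delta,y\rangle$ is of order $\sqrt{\tilde n/d}$ for $\tilde n\le d$.

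**Propagation of errors.** Every loss is affine in a binary label. For a loss $\ell$ with values in $[0,1]$, replacing weak labels by labels with mean $\bar f$ therefore changes the risk of a student $f$ by $\langle\Delta,g\rangle$, up to sign, where $g=\frac12(\ell(f,1)-\ell(f,-1))$. The next result controls this quantity when $g$ depends on the teacher.

**Theorem 3.5 (Arbitrary students).** *Under Assumption 3.3, let $g$ be a random function with $|g|\le1$, and let $I$ be the mutual information between $g$ and $f_{\rm w}$. Then*
$$\mathbb E\langle\Delta,g\rangle^2\le C\,\frac{n_0+I+1}{r}.$$
*If $g$ is computed from $\hat n$ weakly labeled points, by any algorithm, then $I\le\hat n\log2$.*

For a linear student we obtain a formula for the prediction gap. Let $P_{\rm s}$ be a fixed self-adjoint Hilbert–Schmidt operator on $L^2(\mathcal D)$, such as population ridge regression on $h_{\rm s}$. The gap between weak and ground-truth supervision is $\mathbf{PredGap}=\|P_{\rm s}y-P_{\rm s}f_{\rm w}\|^2$.

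**Corollary 3.6.** *Under Assumption 3.3, if $\mathbb Ey^2<\infty$, then*
$$\mathbb E\Big(\sqrt{\mathbf{PredGap}}-\|P_{\rm s}(y-\bar f)\|\Big)^2\le C\operatorname{tr}(P_{\rm s}^2)\,\frac{n_0+1}{r}.$$

This is a population analogue of the formula $\|P_{\rm s}(I-P_{\rm w})y\|^2$ of Xue et al. The averaged network $\bar f$ takes the place of their linear principal fit $P_{\rm w}y$.

## 4 A Case Study on Nearly Random Teachers

We now ask how far plain imitation can exceed the teacher.

### 4.1 A general condition

Let $y\in\{\pm1\}$, and let $\mathcal F_{\rm s}$ be a finite class of classifiers based on $h_{\rm s}$. For example, it may be a net of an infinite class, or the set of all finite-precision adapters of a pretrained network. The student minimizes its number of disagreements with the weak labels over $\mathcal F_{\rm s}$. Write
$$\mathrm{Err}_{\rm w2s}=\Pr(f_{\rm w2s}\ne y),\qquad \mathrm{Err}_{\rm sc}=\min_{f\in\mathcal F_{\rm s}}\Pr(f\ne y).$$
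Define the margin of the averaged teacher as seen by the student, and its shortfall from $\gamma$, by
$$m=\mathbb E_{\mathcal D}[y\bar f\mid h_{\rm s}(x),y],\qquad \eta_\gamma=\mathbb E_{\mathcal D}(1-m/\gamma)_+ .$$

**Theorem 4.1.** *Under Assumption 3.3, let $\delta\in(0,1)$ and $H=\log(3|\mathcal F_{\rm s}|/\delta)$. With probability at least $1-\delta$, simultaneously for all $\gamma\in(0,1]$,*
$$\mathrm{Err}_{\rm w2s}\le2\eta_\gamma+\frac{4\,\mathrm{Err}_{\rm sc}}{\gamma}+\frac{CH}{\gamma^2\hat n}+\exp\Big(1-\frac{c\gamma^2r}{n_0+H}\Big).$$

The first three terms are those of the usual analysis of independent label noise with margin $\gamma$ (cf. Massart and Nédélec, 2006). The last term is the entire cost of taking all labels from one trained network. Note that $H$ measures what finetuning can change, and does not count the pretrained weights.

### 4.2 Instantiation on clustered data

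**Example 4.2.** Let $u$ be one of finitely many cluster centers, each with its own label. Let $\xi$ be independent of $u$ and uniform on a sphere in $\mathbb R^d$. Suppose that $\mathcal F_{\rm s}$ contains the true classifier.

On each cluster, $y\bar f$ is twice the teacher's accuracy minus one. Whenever the trained teacher has accuracy at least $(1+\gamma)/2$ on every cluster, we thus have $\eta_\gamma=0$, and Theorem 4.1 gives
$$\mathrm{Err}_{\rm w2s}\le\frac{CH}{\gamma^2\hat n}+e^{1-c\gamma^2d/H}.$$
For instance, take $\gamma=d^{-1/4}$ and $H=d^{1/4}$. The teacher's accuracy may tend to $1/2$, while the student's error is $e^{-\Omega(d^{1/4})}$ given enough weak labels. This holds for every network in Example 3.2.

### 4.3 A closer look at optimality

**Theorem 4.3 (The exponent is optimal).** *Let $0<\gamma\le1/2$ and $C\le H\le d$. There is an instance of Example 4.2 with $m\equiv\gamma$, $\log|\mathcal F_{\rm s}|\le H$ and a linear-threshold teacher for which the following holds with probability at least $1/2$. Every minimizer of the population disagreement with the teacher has error at least*
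$$c\exp(-C\gamma^2d/H).$$

Up to the constant in the exponent, linear teachers are therefore the worst case. Depth and feature learning cannot make the residual more harmful.

The threshold $H\asymp\gamma^2d$ also cannot be improved in general by replacing imitation with another method.

**Proposition 4.4.** *Let $x\sim N(0,I_{d+1})$, $h_{\rm w}=h_{\rm s}=x$ and $y=\operatorname{sign}\langle\beta,x\rangle$. Here $\beta$ is uniform on a finite set $B$ of unit vectors with pairwise inner products at most $1/2$. Let the teacher be $\operatorname{sign}\langle\sum_i\tilde y_i\tilde x_i,x\rangle$, with $\tilde n\to\infty$ and $\tilde n=o(d)$. Its edge is of order $\sqrt{\tilde n/d}$, and:*

1. *If $\log|B|=o(\tilde n)$ and $\hat n\ge d$, imitation over the halfspaces indexed by $B$ has error tending to zero in probability.*
2. *If $\log|B|\ge4\tilde n$, every student has error at least $1/6$ with probability at least $1/2$, even with full access to the teacher.*

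## 5 Weak Labels as Independent Noise

For students of unlimited capacity we can compare the training sets themselves. Let $\mathbf P$ be the law of the weakly labeled sample $(\hat x_i,b_i)_{i\le\hat n}$. Let $\bar{\mathbf P}$ be its law when the $b_i$ are instead drawn independently with mean $\bar f(\hat x_i)$. Both laws include the randomness of the teacher's training.

**Theorem 5.1.** *Under Assumption 3.3,*
$$\mathrm{TV}(\mathbf P,\bar{\mathbf P})\le C\hat n\sqrt{(n_0+\hat n)/r}.$$
*In case (I), $\mathrm{TV}(\mathbf P,\bar{\mathbf P})\le C\hat n/\sqrt d$.*

The same bounds hold for the laws of the resulting students, including networks finetuned end to end.

In Example 4.2, $\bar{\mathbf P}$ is the ground truth with independent flips at cluster-dependent rates. Suppose that $d=\omega(\hat n^2)$, the scaling in the toy example of Xue et al. Then any benign overfitting theorem for such flips also holds for weak labels, with an extra failure probability of $o(1)$.

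## 6 Conclusion

For equivariant teachers with a diffuse non-principal representation, we have shown that a student inherits the averaged teacher, and that learning the residual has an information cost of order $r$. This yields the optimal exponent for imitation and a reduction of W2SG to learning with label noise, for arbitrary architectures.

The theory has two limits. It does not compute $\bar f$, whose mistakes can be inherited and enter through $\eta_\gamma$. It also does not cover teachers that prefer a basis of the non-principal space, such as those with a fixed pretrained input layer or coordinatewise Adam on that layer.

## References

- Abbe, Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.
- Awano, Suzuki. The mechanism of weak-to-strong generalization: feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
- Barthe, Cordero-Erausquin, Ledoux, Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. IMRN, 2011.
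- Burns et al. Weak-to-strong generalization. ICML 2024.
- Carlen, Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.
- Carlen, Lieb, Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal., 2004.
- Charikar, Pabbaraju, Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS 2024.
- Dong et al. Discrepancies are virtue: weak-to-strong generalization through lens of intrinsic dimension. ICML 2025.
- Ellis, Kindler, Lifshitz, Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024. Theorem numbers refer to the current arXiv version.
- He, Huang. Label-free consistency correction for weak-to-strong generalization. arXiv:2612.14482, 2026.
- Klartag, Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
- Lang, Sontag, Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS 2024.
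- Li, Cai. Accuracy is not value: choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.
- Li, Zhang, Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.
- Massart, Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.
- Medvedev, Lyu, Yu, Arora, Li, Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML 2025.
- Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.
- Oh, Song, Yun. From linear to nonlinear: provable weak-to-strong generalization through feature learning. arXiv:2510.24812, 2025.
- Oliveira, Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
- Wu, Chen, Misiakiewicz, Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
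- Wu, Sahai. Provable weak-to-strong generalization via benign overfitting. ICLR 2025.
- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.
- Xue, Li, Mirzasoleiman. Representations shape weak-to-strong generalization: theoretical insights and empirical predictions. ICML 2025; arXiv:2502.00620.

## Appendix A. Main Analysis

### A.1 Notations and reductions

Inequality (2) follows from (1) by Markov's inequality with $p=\max(t,2)$.

To prove (1), we split $g$ into its positive and negative parts. We may thus assume $0\le g\le1$ and $\varepsilon>0$. We call such a $g$ a *weight*, and write $L=\log(e/\varepsilon)\ge1$.

The trivial bound $|\langle\Delta,g\rangle|\le2\varepsilon$ lets us assume that $n_0+p\le cr$ for a small constant $c$. In particular, $r$ is large.

### A.2 Proof of Theorem 3.4 in case (I)

We use the following result.

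**Fact A.1 (Ellis et al., 2024, Theorem 2.4).** *There are absolute constants $c_0,C_0>0$ with the following property. If $F$ is a polynomial of degree $k\le c_0d$ in the entries of a Haar-random $R\in SO(d)$, then $\|F\|_q\le(C_0\sqrt q)^k\|F\|_2$ for all $q\ge2$.*

After enlarging $C_0$, this also holds for complex $F$.

An irreducible representation of $SO(d)$ has a highest weight $\lambda\in\mathbb Z^\ell$, where $\ell=\lfloor d/2\rfloor$. Its *level* is $k=\sum_i|\lambda_i|$. It occurs in $(\mathbb C^d)^{\otimes k}$, so its matrix coefficients are polynomials of degree $k$.

**Lemma A.2.** *An irreducible representation of level $k\ge1$ has dimension at least $2^{j-1}\binom{\ell}{j}$, where $j=\min(k,\ell)$.*

*Proof.* Suppose a weight $\mu$ of the representation has $|\mu_i|\ge2$ and $\mu_{i'}=0$. The root $\alpha=\operatorname{sign}(\mu_i)e_i-e_{i'}$ satisfies $\langle\mu,\alpha\rangle>0$, so $\mu-\alpha$ is also a weight. It has the same $\ell_1$ norm and one more nonzero entry.

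Starting from $\lambda$ and repeating, we reach a weight with exactly $j$ nonzero entries. Its orbit under permutations and even sign changes contains at least $2^{j-1}\binom\ell j$ distinct weights. ∎

**Lemma A.3.** *There is an absolute $C_1$ such that the following holds for every sufficiently large constant $a$ and every $2\le p\le d/a$. Let $\pi$ be a unitary representation of $SO(d)$, and let $F(R)=\langle\pi(R)v,w\rangle$.*

1. *If all irreducible summands of $\pi$ have level $k$, with $1\le k\le d/(ap)$, then $\|F\|_p\le(C_1pk/d)^{k/2}\|v\|\|w\|$.*
2. *If all have level greater than $d/(ap)$, then $\|F\|_p\le2e^{-d/(4ap)}\|v\|\|w\|$.*

*Consequently, whenever $v$ has no invariant component,*
$$\|F\|_p\le C\sqrt{p/d}\,\|v\|\|w\|\qquad\text{for all }p\ge2.\tag{3}$$

Inequality (3) is a form of Theorem 2.1 of Ellis et al.

*Proof.* By the triangle and Cauchy–Schwarz inequalities, it suffices to treat an irreducible $\pi$ of level $k$ and unit vectors $v,w$. Then $|F|\le1$, and $\|F\|_2^2=1/\dim\pi$ by Schur orthogonality.

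For part 1, Lemma A.2 gives $\dim\pi\ge(d/3k)^k$. Now apply Fact A.1.

For part 2, take $a\ge e^2C_1$. If $k\le d/(2a)$, put $p_0=d/(ak)\in[2,p)$. Part 1 gives $\|F\|_{p_0}\le e^{-k}$, so
$$\mathbb E|F|^p\le\mathbb E|F|^{p_0}\le e^{-d/a}.$$
If $k>d/(2a)$, Lemma A.2 gives
$$\mathbb E|F|^p\le1/\dim\pi\le2^{1-d/(2a)}\le2e^{-d/(4a)}.$$

The bound in part 1 is at most $\sqrt{C_1pk/d}\,e^{-(k-1)}$. Hence both bounds are at most $C\sqrt{p/d}$. This proves (3), which is trivial for $p>d/a$. ∎

**Lemma A.4.** *Let $\varphi:SO(d)\to[-2,2]$ have mean zero, and let $g:SO(d)\to[0,1]$ have mean $\varepsilon$. Then $F(R)=\mathbb E_Q[\varphi(RQ)g(Q)]$ satisfies $\|F\|_p\le C\psi(\varepsilon)\sqrt{p/d}$.*

*Proof.* Since $|F|\le2\varepsilon$, we may assume $pL\le d/(4a)$. The function $F$ is the matrix coefficient $\langle\pi(R)g,\varphi\rangle$ of the left regular representation. We decompose it by level. Level zero contributes nothing, because $\varphi$ has mean zero.

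Let $g_k$ be the level-$k$ component of $g$, for $1\le k\le d/(ap)$. Hölder's inequality and Fact A.1 give
$$\|g_k\|_2^2=\langle g,g_k\rangle\le\varepsilon^{1-1/q}(C_0\sqrt q)^k\|g_k\|_2 .$$
Take $q=2+L/k$. Then $\varepsilon^{-1/q}\le e^k$, so $\|g_k\|_2\le\varepsilon\,(C(2+L/k))^{k/2}$.

By Lemma A.3, level $k$ contributes at most
$$2\varepsilon\big(C_2\,p(2k+L)/d\big)^{k/2}$$
to $\|F\|_p$, where $C_2$ does not depend on $a$. Fix $a\ge9C_2$. The base of this power is then at most $1/4$, and these levels contribute in total at most
$$2\varepsilon\sum_{k\ge1}2^{-(k-1)}\sqrt{C_2\,p(2k+L)/d}\ \le\ C\varepsilon\sqrt{pL/d}.$$

Finally, $\|g\|_2\le\sqrt\varepsilon\le\varepsilon e^{L/2}$. The remaining levels therefore contribute at most
$$4\varepsilon e^{L/2-d/(4ap)}\le4\varepsilon e^{-d/(8ap)}\le C\varepsilon\sqrt{p/d}.\qquad∎$$

**Completing case (I).** Replace $g$ by $\mathbb E[g\mid u,\xi]$, which changes neither $\varepsilon$ nor $\langle\Delta,g\rangle$.

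The law of the training set is rotation invariant. By equivariance, $f_{\rm w}$ has the same law as $f_{\rm w}\circ R$ for an independent Haar rotation $R$. The residual of $f_{\rm w}\circ R$ is $\Delta\circ R$. It therefore suffices to fix $f_{\rm w}$ and bound the $L^p$ norm in $R$ of
$$\langle\Delta\circ R,g\rangle=\mathbb E_{u,\xi}\,\mathbb E_Q\big[\Delta(u,RQ\xi)\,g(u,Q\xi)\big].$$
For each $(u,\xi)$, apply Lemma A.4 to the functions $Q\mapsto\Delta(u,Q\xi)$ and $Q\mapsto g(u,Q\xi)$. Minkowski's inequality and the concavity of $\psi$ then give (1). ∎

### A.3 Entropy lemmas

Both lemmas are known inequalities of Brascamp–Lieb type (Carlen and Cordero-Erausquin, 2009; Barthe et al., 2011). We prove them in the forms we need.

We use de Bruijn's identity: relative entropy is the time integral of the Fisher information along the Ornstein–Uhlenbeck flow or the heat flow. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\mathcal N_V$ for the standard Gaussian law on $V$.

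**Lemma A.5.** *Let $V_j\subset W$ be subspaces with $\sum_j\Pi_{V_j}\preceq\kappa\Pi_W$. For every law $\nu$ on $W$, with marginals $\nu_j$ on $V_j$,*
$$\sum_j\mathrm{KL}(\nu_j\|\mathcal N_{V_j})\le\kappa\,\mathrm{KL}(\nu\|\mathcal N_W).$$

*Proof.* Let $\varphi_t$ be the Ornstein–Uhlenbeck evolution of $d\nu/d\mathcal N_W$. The marginal density evolves as $\mathbb E[\varphi_t\mid\Pi_{V_j}z]$, whose gradient is $\mathbb E[\Pi_{V_j}\nabla\varphi_t\mid\Pi_{V_j}z]$.

The map $(v,s)\mapsto\|v\|^2/s$ is convex. Hence the marginal Fisher information is at most $\mathbb E[\|\Pi_{V_j}\nabla\varphi_t\|^2/\varphi_t]$. Sum over $j$ and integrate over $t$. ∎

**Lemma A.6.** *Let $N\ge3$, and let $Q\in SO(N)$ have a law $\nu$ with bounded density. There is a positive semidefinite matrix $M$ with $\operatorname{tr}M=2\,\mathrm{KL}(\nu\|\mathrm{Haar})$ such that, for every unit vector $\omega$,*
$$\mathrm{KL}(\operatorname{law}(Q\omega)\,\|\,\mathrm{uniform})\le\omega^\top M\omega .$$

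*Proof.* Let $X_{ij}$ denote differentiation along $s\mapsto Q\exp(s(e_ie_j^\top-e_je_i^\top))$. Let $\nabla\varphi$ be the antisymmetric matrix $(X_{ij}\varphi)$. Evolve the density of $\nu$ by the heat flow generated by $\sum_{i<j}X_{ij}^2$, obtaining $\varphi_t$. Its Fisher information is $\frac12\int\|\nabla\varphi_t\|_F^2/\varphi_t$. Therefore
$$M=\int_0^\infty\!\!\int\frac{(\nabla\varphi_t)^\top\nabla\varphi_t}{\varphi_t}\,dQ\,dt$$
has the stated trace.

Let $S$ be Haar distributed on the stabilizer of $\omega$, and put $\varphi_t^\omega(Q)=\mathbb E_S\varphi_t(QS)$. The relative entropy of $\varphi^\omega_0$ is that of $Q\omega$. Since the generator is bi-invariant, $\varphi_t^\omega$ also follows the heat flow.

The derivatives of $\varphi_t^\omega$ along the stabilizer vanish, so $\frac12\|\nabla\varphi_t^\omega\|_F^2=\|(\nabla\varphi_t^\omega)\omega\|^2$. The chain rule gives
$$\nabla\varphi_t^\omega(Q)\,\omega=\mathbb E_S\big[S\,\nabla\varphi_t(QS)\,\omega\big].$$
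By the same convexity as before, the Fisher information of $\varphi_t^\omega$ is at most $\int\|(\nabla\varphi_t)\omega\|^2/\varphi_t$. Integrate over $t$. ∎

We also use Bernstein's inequality in the following form. If $X\sim N(0,\Sigma)$, then
$$\Pr\Big(\big|\|X\|^2-\operatorname{tr}\Sigma\big|>\tfrac14\operatorname{tr}\Sigma\Big)\le2\exp\big(-c\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\big).\tag{4}$$

### A.4 Proof of Theorem 3.4 in case (G)

Replace $g$ by $\mathbb E[g\mid\zeta,\xi]$, and put $\bar g=\mathbb E[g\mid\mathcal P]$. Both are fixed weights of mean $\varepsilon$.

Let $U$ be the span of the training vectors $\tilde\xi_i$. Then $\dim U^\perp\ge r-\tilde n\ge3$. Let $Q$ be Haar distributed on the rotations that fix $U$ pointwise, and put $f_1=\mathbb E_Q[f_{\rm w}\circ Q]$. We have
$$\langle\Delta,g\rangle=\langle f_{\rm w},g-\bar g\rangle=\langle f_{\rm w}-f_1,g\rangle-\langle f_{\rm w}-f_1,\bar g\rangle+\langle f_1,g-\bar g\rangle.\tag{5}$$
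The first two terms concern directions that the teacher never saw. The third concerns the span of its training data.

**Lemma A.7 (Unseen directions).** *For every fixed weight $g$ of mean $\varepsilon$,*
$$\|\langle f_{\rm w}-f_1,g\rangle\|_p\le C\psi(\varepsilon)\sqrt{p/r}.$$

*Proof.* Each $Q$ fixes the training set. Conditionally on that set, $f_{\rm w}\circ Q$ and $f_{\rm w}$ therefore have the same law. They also have the same average $f_1$. So we may fix the training set and $f_{\rm w}$, and study
$$\Phi(Q)=\langle f_{\rm w}\circ Q-f_1,g\rangle .$$

For a test point, let $\xi'=\Pi_{U^\perp}\xi$ and $\omega=\xi'/\|\xi'\|$. Condition on $\zeta$ and rescale so that $\|\Sigma_\zeta\|_{\rm op}=1$, which does not affect $\omega$. The covariance of $\xi'$ has norm at most $1$ and trace at least $\operatorname{tr}\Sigma_\zeta^2-\tilde n\ge r/2$. By (4), for every unit vector $v$,
$$\Pr(r\langle v,\omega\rangle^2>\tau)\le\Pr(\langle v,\xi'\rangle^2>\tau/4)+\Pr(\|\xi'\|^2<r/4)\le2e^{-\tau/8}+2e^{-cr}.$$
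The left side vanishes for $\tau\ge r$. Hence $\|\langle v,\omega\rangle^2\|_q\le Cq/r$ for all $q\ge1$, also after averaging over $\zeta$. Hölder's inequality with $q=1+L$ gives
$$\mathbb E_{\mathcal D}[g\,\omega\omega^\top]\preceq\frac{C\varepsilon L}{r}\,I.\tag{6}$$

Let $\nu$ be Haar measure conditioned on $\{\Phi>\tau\}$, and let $\alpha>0$ be the probability of this event. Then $\mathrm{KL}(\nu\|\mathrm{Haar})=\log(1/\alpha)$. Take $M$ from Lemma A.6.

At a fixed test point, $f_{\rm w}(u,Q\xi)$ is a $[-1,1]$-valued function of $Q\omega$. Pinsker's inequality, Cauchy–Schwarz and (6) give
$$\tau\le\mathbb E_\nu\Phi\le\mathbb E_{\mathcal D}\Big[g\sqrt{2\omega^\top M\omega}\Big]\le\sqrt{2\varepsilon\,\mathbb E_{\mathcal D}[g\,\omega^\top M\omega]}\le C\psi(\varepsilon)\sqrt{\frac{\log(1/\alpha)}r}.$$
Thus $\alpha\le\exp(-cr\tau^2/\psi(\varepsilon)^2)$. The same argument applies to $-\Phi$. Integrating the tails proves the lemma. ∎

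**Lemma A.8 (The training span).** $\|\langle f_1,g-\bar g\rangle\|_p\le C\psi(\varepsilon)\sqrt{(\tilde n+p)/r}$.

*Proof.* By Minkowski's inequality and the concavity of $\psi$, it suffices to prove the bound for each fixed value of the test point's latent variable $\zeta$. From now on $\varepsilon=\mathbb E[g\mid\zeta]$, which we may assume positive, and $L=\log(e/\varepsilon)$.

Write $\xi=\Sigma_\zeta^{1/2}z$ with $z\sim N(0,I_d)$. Put
$$A=\Sigma_\zeta/\|\Sigma_\zeta\|_{\rm op},\qquad\rho=z^\top Az,\qquad r_A=\operatorname{tr}A^2\ge r,\qquad V=\Sigma_\zeta^{1/2}U .$$

*Step 1: removing the teacher.* The function $f_1$ depends on $\xi$ only through $\|\xi\|$ and the inner products $\langle\tilde\xi_i,\xi\rangle$. It is therefore a $[-1,1]$-valued function of $(\rho,\Pi_Vz)$.

Let $\nu_g$ be the law of $z$ reweighted by $g/\varepsilon$. For a subspace $W$, define
$$K_g(W)=\mathrm{KL}\Big(\operatorname{law}_{\nu_g}(\rho,\Pi_Wz)\ \Big\|\ \operatorname{law}_{\nu_g}(\rho)\otimes\mathcal N_W\Big).$$
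The law of $\rho$ is the same under $\nu_g$ and $\nu_{\bar g}$. Two applications of Pinsker's inequality give
$$\big|\mathbb E[f_1(g-\bar g)\mid\zeta]\big|\le\varepsilon\Big(\sqrt{2K_g(V)}+\sqrt{2K_{\bar g}(V)}\Big).\tag{7}$$
The right side depends on training only through $V$. We bound $K_g(V)$; the same argument applies to $\bar g$.

*Step 2: a bound for every subspace.* We claim that
$$K_g(W)\le C_3L\qquad\text{whenever }\dim W\le r/4.\tag{8}$$

Under the Gaussian law, conditionally on $\Pi_Wz$, the variable $\rho$ is a constant plus $\sum_i(\mu_iz_i^2+s_iz_i)$, where the $z_i$ are independent standard Gaussians. The $\mu_i\in[0,1]$ are the eigenvalues of the compression of $A$ to $W^\perp$. They satisfy
$$\sum_i\mu_i^2\ge r_A-2\dim W\ge r_A/2 .$$
The conditional characteristic function of $\rho$ at $\tau$ therefore has modulus at most
$$\prod_i(1+4\tau^2\mu_i^2)^{-1/4}\le(1+4\tau^2)^{-r_A/8}\le(1+r_A\tau^2/2)^{-1}.$$
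Here the linear terms can only decrease the modulus. The first inequality uses concavity of the logarithm, and the second uses $r_A\ge8$. By Fourier inversion, the conditional density of $\rho$ is at most $C/\sqrt{r_A}$.

It follows that, under $\nu_g$, the pair $(\rho,\Pi_Wz)$ has density at most $C/(\varepsilon\sqrt{r_A})$ with respect to Lebesgue measure times $\mathcal N_W$. Hence
$$K_g(W)\le\log\frac{C}{\varepsilon\sqrt{r_A}}+h,$$
where $h$ is the differential entropy of $\rho$ under $\nu_g$. Since $\mathbb E_{\nu_g}(\rho-\operatorname{tr}A)^2\le2r_A/\varepsilon$, we have $h\le\frac12\log(4\pi e\,r_A/\varepsilon)$. The terms in $r_A$ cancel, and (8) follows.

*Step 3: independent training spans are nearly orthogonal.* Condition on the latent variables of the training points. Then $V$ is spanned by the $\tilde n$ independent centered Gaussian vectors $\Sigma_\zeta^{1/2}\tilde\xi_i$. Rescale each so that its covariance has trace $1$. By (G), each covariance then has operator norm at most $1/r$.

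Let $c_1\le1/4$ be a small constant, and let $J\ge1$ be an integer with $J\tilde n\le c_1r$. Take independent copies $V_1,\dots,V_J$ of $V$. Collect their spanning vectors as the columns of a matrix $G$, and let $W=V_1+\dots+V_J$.

For each unit vector $v$, the Gaussian vector $Gv$ has covariance of trace $1$ and norm at most $1/r$. Apply (4) on a $\frac14$-net of size $9^{J\tilde n}$. For small enough $c_1$, this shows that $\|G^\top G-I\|_{\rm op}\le\frac12$ outside an event of probability $e^{-c_2r}$. When this bound holds,
$$\sum_j\Pi_{V_j}\preceq2GG^\top\preceq3\Pi_W .$$
Lemma A.5, applied conditionally on $\rho$, and (8) then give
$$\sum_{j=1}^JK_g(V_j)\le3K_g(W)\le3C_3L .$$

*Step 4: a tail bound for one span.* Outside the exceptional event, the $J$ terms cannot all exceed $3C_3L/J$. They are independent and identically distributed, so
$$\Pr\big(K_g(V)>3C_3L/J\big)^J\le e^{-c_2r}.$$
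Given $t>0$, take $J=\lfloor\min(c_1,c_2)\,r/(\tilde n+t)\rfloor$. If $J\ge1$, we obtain
$$\Pr\Big(K_g(V)>CL\,\frac{\tilde n+t}{r}\Big)\le e^{-t}.$$
If $J=0$, the same bound follows directly from (8). Integrating this tail gives $\|\sqrt{K_g(V)}\|_p\le C\sqrt{L(\tilde n+p)/r}$. Substituting into (7) proves the lemma. ∎

Applying Lemmas A.7 and A.8 to (5) proves (1) in case (G). This completes the proof of Theorem 3.4. ∎

## Appendix B. Additional Analysis

### B.1 Proof of Theorem 3.5

Put $X=r\langle\Delta,g\rangle^2/C-n_0$, with $C$ large enough. For fixed $g$, inequality (2) and $\psi\le1$ give $\Pr(X>t)\le e^{-t}$ for $t\ge1$. Hence $\mathbb Ee^{X/2}\le C$ when $g$ and $f_{\rm w}$ are drawn independently from their marginal laws.

The Donsker–Varadhan inequality then gives $\mathbb EX/2\le I+\log C$ under their joint law. This is the claimed bound.

The student's inputs and internal randomness are independent of $f_{\rm w}$, and its labels have entropy at most $\hat n\log2$. The last assertion follows by data processing. ∎

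### B.2 Proof of Corollary 3.6

Let $\|g\|=1$, and write $g=\int_0^\infty\operatorname{sign}(g)\mathbf 1\{|g|>\tau\}\,d\tau$. By (1), Minkowski's inequality and Chebyshev's inequality,
$$\|\langle\Delta,g\rangle\|_2\le C\sqrt{\frac{n_0+1}r}\int_0^\infty\psi\big(\min(1,\tau^{-2})\big)\,d\tau\le C\sqrt{\frac{n_0+1}r}.$$
Expanding in eigenfunctions of $P_{\rm s}$ gives $\mathbb E\|P_{\rm s}\Delta\|^2\le C\operatorname{tr}(P_{\rm s}^2)(n_0+1)/r$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 5.1

**The general bound.** Let $\mathbf P_i$ use $f_{\rm w}$ for the first $i$ labels and $\bar f$ for the others. Let $\Psi$ be a $[0,1]$-valued function of the sample. Its expectations under $\mathbf P_i$ and $\mathbf P_{i-1}$ differ by $\mathbb E\langle\Delta,g\rangle$, where
$$g(x)=\tfrac12\big(\Psi|_{\hat x_i=x,\,b_i=1}-\Psi|_{\hat x_i=x,\,b_i=-1}\big).$$
The function $g$ is determined by the other $\hat n-1$ labeled points. Its mutual information with $f_{\rm w}$ is thus at most $\hat n\log2$. Apply Theorem 3.5 and sum over $i$.

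**Case (I).** By convexity of total variation, we may fix $f_{\rm w}$ and take the teacher to be $f_{\rm w}\circ R$ with $R$ Haar distributed.

Use as reference the law of one point whose label has mean $\bar f$. The likelihood ratio of one weakly labeled point is $1+\varphi\circ R$, where
$$\varphi(u,\xi,b)=\frac{b\Delta}{1+b\bar f}.$$
On $\{|\bar f|=1\}$ we have $\Delta=0$ almost surely, and we set $\varphi=0$.

Rotations preserve the reference law of $(u,\xi,b)$, and $\varphi$ has zero rotational average. Since $\mathbb E[\Delta^2\mid\mathcal P]\le1-\bar f^2$,
$$\|\varphi\|^2=\mathbb E\Big[\frac{\Delta^2}{1-\bar f^2};\ |\bar f|<1\Big]\le1 .$$
By (3), $F(R)=\langle\varphi\circ R,\varphi\rangle$ is centered and sub-Gaussian with variance proxy $C/d$. Expanding the square of the mixture likelihood ratio gives
$$1+\chi^2=\mathbb E_R(1+F(R))^{\hat n}\le\mathbb E_Re^{\hat nF(R)}\le e^{C\hat n^2/d}.$$
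The claim follows from $\mathrm{TV}\le\min(1,\sqrt{\chi^2})$. ∎

## Appendix C. Proof of Results in Section 4

### C.1 Proof of Theorem 4.1

For $f\in\mathcal F_{\rm s}$, let $E_f=\{f\ne y\}$ and $\varepsilon_f=\Pr(E_f)$. With $\hat y_i$ the unseen true labels, put
$$S_f=\frac1{\hat n}\sum_ib_i\hat y_i\,\mathbf 1\{f(\hat x_i)\ne\hat y_i\}.$$
This is the empirical disagreement of $f$ with the weak labels, minus that of the true labels. The student therefore minimizes $S_f$.

Given the teacher, the mean of $S_f$ is
$$\mathbb E_{\mathcal D}[m\mathbf 1_{E_f}]+\langle\Delta,y\mathbf 1_{E_f}\rangle\ \ge\ \gamma\varepsilon_f-\gamma\eta_\gamma-|\langle\Delta,y\mathbf 1_{E_f}\rangle|.$$
This mean is also at most $\varepsilon_f$.

By Bernstein's inequality, $S_f$ is within $C(\sqrt{\varepsilon_fH/\hat n}+H/\hat n)$ of its mean, except with probability $2e^{-H}$. We also apply (2) with $g=y\mathbf 1_{E_f}$ and $t=H$. By a union bound, both estimates hold for all $f$ with probability at least $1-\delta$. This event does not involve $\gamma$.

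On this event, the best classifier in $\mathcal F_{\rm s}$ has $S_f\le2\,\mathrm{Err}_{\rm sc}+CH/\hat n$. Hence $\varepsilon=\mathrm{Err}_{\rm w2s}$ satisfies
$$\gamma\varepsilon\le\gamma\eta_\gamma+2\,\mathrm{Err}_{\rm sc}+C\varepsilon\sqrt{\frac{(n_0+H)\log(e/\varepsilon)}r}+C\sqrt{\frac{\varepsilon H}{\hat n}}+\frac{CH}{\hat n}.$$

If $\varepsilon\le\exp(1-c\gamma^2r/(n_0+H))$, we are done. Otherwise, for small enough $c$, the third term on the right is at most $\gamma\varepsilon/4$. The fourth is at most $\gamma\varepsilon/4+CH/(\gamma\hat n)$. Rearranging proves the theorem. ∎

### C.2 Proof of Theorem 4.3

Let $\omega$ be uniform on the unit sphere in $\mathbb R^d$. The density of $\omega_1$ is $(1-\tau^2)^{(d-3)/2}$ times a constant of order $\sqrt d$. This gives two standard estimates:

- $\Pr(\omega_1\ge\tau)\ge ce^{-Cd\tau^2}$ for $0\le\tau\le\frac12$.
- The number $a$ defined by $\Pr(|\omega_1|\le a)=\gamma\le\frac12$ satisfies $a\le C\gamma/\sqrt d$.

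Let $u=y$ be a uniform sign, let $\xi$ be an independent uniform unit vector, and let $h_{\rm s}=(u,\xi)$. Put $\omega=y\xi$. The teacher draws a uniform unit vector $Z$ and outputs $\operatorname{sign}(au+\langle Z,\xi\rangle)$. It is equivariant. Moreover $yf_{\rm w}=\operatorname{sign}(a+\langle Z,\omega\rangle)$, so $m\equiv\gamma$.

Choose $\theta=c\sqrt{H/d}$, with $c$ so small that $\Pr(\omega_1\ge\theta)\ge c'e^{-H/2}$. Draw $\lfloor e^H\rfloor-1$ independent uniform unit vectors $v_j$. For $H\ge C$, the event $\min_j\langle Z,v_j\rangle\le-\theta$ has probability at least $1/2$. By averaging, we can fix the $v_j$ so that this remains true over $Z$ alone.

Put $\tau=2a/\theta\le C\gamma/\sqrt H\le\frac12$. Let $\mathcal F_{\rm s}$ consist of $y$ and the classifiers $f_j$ obtained by flipping $y$ on the cap $\{\langle v_j,\omega\rangle\ge\tau\}$.

Suppose that $\langle Z,v_j\rangle\le-\theta$, and condition on a value $\langle v_j,\omega\rangle\ge\tau$. Then $a+\langle Z,\omega\rangle$ is a number at most $-a$, plus a symmetric variable whose support contains zero. Its sign therefore has negative mean. So $f_j$ agrees with the teacher strictly more often than $y$ does.

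Every minimizer is then one of the flipped classifiers. Its error is $\Pr(\omega_1\ge\tau)\ge c\exp(-C\gamma^2d/H)$. ∎

### C.3 Proof of Proposition 4.4

Given $\beta$, case (I) holds with $u=\langle\beta,x\rangle$ and $\xi$ the component of $x$ orthogonal to $\beta$.

The teacher's weight vector is $a\beta+v$, where $a=\sum_i|\tilde u_i|$ and $v\sim N(0,\tilde nI_d)$. With probability $1-o(1)$, we have $a\asymp\tilde n$ and $\|v\|\asymp\sqrt{\tilde nd}$. This gives the stated edge.

**Part 1.** On the same event,
$$m=y\bar f=\Pr_R\big(|\langle v,R\xi\rangle|<a|u|\big)\ge c\min\Big(1,\frac{\sqrt{\tilde n}\,|u|}{\|\xi\|}\Big).$$
For $\gamma=\theta\sqrt{\tilde n/d}$ with small $\theta$, it follows that
$$\eta_\gamma\le\Pr(m<\gamma)\le\Pr\big(|u|<C\theta\|\xi\|/\sqrt d\big)\le C\theta .$$
Let $\theta$ and $\delta$ tend to zero so slowly that $H=o(\theta^2\tilde n)$. Every term in Theorem 4.1 then tends to zero.

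**Part 2.** The inputs are independent of $\beta$. The teacher's entire training set therefore carries at most $\tilde n\log2$ nats about $\beta$. By Fano's inequality, any student identifies $\beta$ with probability at most
$$\frac{(\tilde n+1)\log2}{\log|B|}\le\frac12 .$$
Distinct halfspaces in the class disagree with probability at least $1/3$. A classifier with error below $1/6$ would therefore identify $\beta$. ∎
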